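# On the Depth of Many-Class Neural Networks: A Topological View

Claude

*Autonomous unpublished manuscript*

## Abstract

The Betti numbers of decision regions are a standard measure of representation power, and for a fixed number of hidden units they are expected to grow with depth. We ask how they grow with the number of classes $K$. For bias-free sigmoid, tanh and similar networks with $d$ inputs, $h$ hidden units and depth $L$, we prove that the largest possible sum of the Betti numbers of all decision regions is
$$K^{\min(d,\lfloor h/L\rfloor)+o(1)}.$$
Thus depth never raises the exponent, and it lowers the exponent below $d$ once $L>h/d$. We determine the exponent for every choice of layer widths, with or without biases. With biases, it is the same for all tame activation functions except the piecewise linear ones, which give at most linear growth. For topological features that survive a margin, we give bounds that are explicit in all parameters. In high input dimension, these show that a shallower network overtakes a deeper one as soon as $K$ is a large constant multiple of $h$.

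## 1 Introduction

Neural classifiers are now routinely trained with tens of thousands of classes, such as the words of a vocabulary or the items of a catalogue. Yet most of what is known about the benefit of depth concerns a single real output, that is, two classes.

One line of work measures representation power geometrically. Montúfar et al. (2014) counted linear regions. Bianchini and Scarselli (2014) used the sum of the Betti numbers of the decision region, and showed that it can be exponential in the size of a deep network. Ergen and Grillo (2024) proved an exponential gap between deep and shallow ReLU networks, and Nguyen, Mukkamala, and Hein (2018) showed that certain narrow networks have connected decision regions. Recent bounds for smooth activations appear in (Gharesifard 2026; Lezeau and Lotz 2026). For many classes, Tseran and Montúfar (2021) counted the linear pieces of maxout decision boundaries.

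Sun et al. (2016) extended the Betti measure to $K$ classes. Their upper bound has order $K^{d+1}$, with a coefficient that increases with depth. They took this as evidence that, for a fixed number of hidden units, deeper multi-class networks are more expressive. However, the exponent of $K$ in that bound ignores the architecture. To our knowledge, the true exponent has not been studied.

A second line of work, in computational geometry, counts the faces of the partition determined by the largest of $K$ functions. For affine functions the answer comes from the upper bound theorem (McMullen 1970; Aurenhammer 1987). For algebraic functions of $r$ variables in general position it is $O(K^{r+\varepsilon})$ (Halperin and Sharir 1994; Sharir 1994). Related bounds on Betti numbers are due to Basu (2003; 2010). The scores of a network are of both kinds. They are linear in the last hidden layer, and they are nonlinear functions of the narrowest earlier layer.

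In this paper, we show that these two restrictions determine the exponent exactly. For a bias-free network with hidden widths $n_1,\dots,n_{L-1}$ and an activation such as the sigmoid, the exponent is
$$\min\big(d,\;n_1,\dots,n_{L-2},\;\lfloor n_{L-1}/2\rfloor\big).$$
Each power of $K$ therefore costs $L$ hidden units: two in the last hidden layer and one in each of the others. With $h$ units the best exponent is $\min(d,\lfloor h/L\rfloor)$. The inequality of Sun et al. is not contradicted, but the conclusion drawn from it is reversed when there are many classes and the two depths have different exponents. We also show that the order $K^{d+1}$ arises only when tied regions are counted repeatedly, and that for suitable widths almost every choice of hidden weights attains at least half of the optimal exponent.

These results let $K$ grow while the architecture stays fixed, so it is natural to ask how many classes are needed. We answer this for the features that persist at a margin. In that setting we replace the factor $2^{\Theta(h^2)}$ of the Pfaffian bounds by $(L+\ln(1/\gamma))^{O(h)}$, where $\gamma$ is the margin and the weight bound is fixed. As a result, $K=O(h)$ classes suffice for the reversal.

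Section 2 fixes the notation and states the tools we cite. Section 3 determines the exponent and discusses the role of depth. Section 4 treats margins, and Section 5 lists what remains open.

## 2 Preliminaries

A network of depth $L\ge2$ on $\mathbb R^d$ has hidden widths $n_1,\dots,n_{L-1}\ge 1$ and $h=\sum_l n_l$ hidden units. It computes
$$y^0=x,\qquad y^l=\phi(W_ly^{l-1}+c_l)\quad(1\le l<L),\qquad (f_1,\dots,f_K)=W_Ly^{L-1}+c_L .$$
Every row of every $W_l$ has $\ell_1$ norm at most a fixed $A>0$. We write $b=0$ if all biases $c_l$ vanish, and $b=1$ if they are unrestricted. The case $b=0$ is the fully connected class $\mathcal F_A^L$ of Sun et al. Put
$$r=\min(d,n_1,\dots,n_{L-2}),\qquad n=n_{L-1}+b,\qquad \kappa=\min(r,\lfloor n/2\rfloor).$$
Cutting the network at a layer of width $r$, possibly the input layer, gives
$$f_k=\ell_k\circ\Psi\circ G,\qquad G:\mathbb R^d\to\mathbb R^r,\quad \Psi:\mathbb R^r\to\mathbb R^n,\tag{1}$$
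where each $\ell_k$ is linear. If $b=1$, the last coordinate of $\Psi$ is the constant $1$.

The margin of class $i$ is $\rho_i(x)=f_i(x)-\max_{j\ne i}f_j(x)$, and its closed region is $S_i=\{\rho_i\ge0\}$. A classifier returns one label, so we break ties by the smallest index. The *decision regions*
$$D_i=\{x: f_i(x)>f_j(x)\text{ for }j<i,\ \ f_i(x)\ge f_j(x)\text{ for }j>i\}$$
partition $\mathbb R^d$. Let $B(\cdot)$ be the sum of the rational Betti numbers.

**Definition 1.** The Betti complexity of an architecture is $N(K)=\sup\sum_{i=1}^K B(D_i)$, where the supremum is over all admissible weights. Its maximum over all architectures with depth $L$ and $h$ hidden units is $N_{h,L}(K)$.

Sun et al. use $\bar N(K)=\sup\sum_{i<K}B(S_i)$, which counts a tied point once for each tied class. We treat that version in Theorem 2.

We assume throughout that $\phi$ is *tame*, meaning continuous and definable in an o-minimal expansion of the real field. By (Wilkie 1999), this covers all Pfaffian functions on $\mathbb R$, including sigmoid, tanh, arctan, softplus and GELU, as well as ReLU and ELU. We call $\phi$ *curved* if either $b=0$ and $\phi$ is analytic and not a polynomial, or $b=1$ and $\phi$ is not piecewise linear.

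We use the following standard facts. For (T1) and (T2), see (van den Dries 1998; Coste 2000).

**(T1)** Definable sets have finite Betti numbers. The members of a definable family have a uniformly bounded number of connected components. For each $m$, a definable function of one variable is $C^m$ outside a finite set.

**(T2)** If $g\ge0$ is continuous and definable on a compact definable set, then the inclusion $\{g=0\}\subset\{g\le t\}$ is a homotopy equivalence for all small $t>0$.

**(M)** Let $S=\{g_1\ge0,\dots,g_m\ge0\}\subset\mathbb R^d$ be compact. Suppose the $g_j$ are $C^3$, and at every point the gradients of the vanishing $g_j$ are linearly independent. For a set $I$ of indices, consider the Lagrange system
$$g_j(x)=0\ \ (j\in I),\qquad \textstyle\sum_{j\in I}\lambda_j\nabla g_j(x)=\xi.\tag{2}$$
By Sard's theorem, for almost every $\xi\in\mathbb R^d$ all solutions $(x,\lambda)$ are nonsingular and have every $\lambda_j\ne0$. For such $\xi$, the number $B(S)$ is at most the total number of solutions, taken over those $I$ that are the set of active constraints at some point of $S$. This is the Morse inequality for manifolds with corners (Jongen, Jonker, and Twilt 2000).

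Call functions $g_1,\dots,g_K$ *regular* if, whenever the $g_j$ with $j\in J$ agree at a point and $i\in J$, the gradients $\nabla(g_j-g_i)$, $j\in J\setminus\{i\}$, are linearly independent there. A *winning set* is the set of maximizing indices at some point. We write $\binom K{\le k}=\sum_{j\le k}\binom Kj$.

## 3 The Role of Depth in Many-Class Networks

In this section the architecture is fixed and $K$ grows. Implied constants may depend on $\phi$, $d$ and the widths.

**Theorem 1.** *Let $\phi$ be tame.*

1. *$N(K)=O(K^{\lfloor n/2\rfloor})$, and $N(K)=O_\varepsilon(K^{r+\varepsilon})$ for every $\varepsilon>0$.*
2. *If $\phi$ is piecewise linear, then $N(K)=O(K)$.*
3. *If $\phi$ is curved, $\kappa\ge1$ and $K\ge4\kappa$, then $N(K)\ge (K/4\kappa)^\kappa$.*

*Hence $N(K)=K^{\kappa+o(1)}$ for curved $\phi$, and $N(K)=\Theta(K^\kappa)$ if moreover $\lfloor n/2\rfloor\le r$.*

We prove the upper bounds first and the lower bound afterwards.

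### 3.1 Upper Bound

The first step reduces topology to counting. It makes no general position assumption on the weights. The use of successively smaller perturbations is standard in real algebraic geometry; see (Basu 2010).

**Lemma 1.** *There is a constant $Q$, independent of $K$ and the weights, with the following property. For every network and every $\Gamma>0$, there are $C^{d+2}$ maps $\tilde G,\tilde\Psi$ from fixed definable families, and shifts $\delta_k>0$ with $\delta_1>\Gamma\max_{k\ge2}\delta_k$, such that the three families*
$$\tilde\ell_k=\ell_k+\delta_k,\qquad \tilde F_k=\tilde\ell_k\circ\tilde\Psi,\qquad \tilde f_k=\tilde F_k\circ\tilde G$$
*are regular, and*
$$B(D_i)\le Q\cdot\#\{\text{winning sets of }(\tilde f_k)\text{ that contain }i\}\quad\text{for all }i.$$

*Proof.* By (T1), there is a compact set $C_i\subset D_i$ such that $H_*(C_i)\to H_*(D_i)$ is onto. Let all $C_i$ lie in the ball of radius $R_0$, and define
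$$E_i(a,t)=\{\|x\|\le2R_0:\ f_i-f_j\ge a\text{ for }j<i,\ \ f_i-f_j\ge-t\text{ for }j>i\}.$$
Choose positive numbers $\epsilon_1,\epsilon_2,\dots,\epsilon_K$ in this order, each so small that the following hold:

- $C_i\subset E_i(2\epsilon_1,0)$ for every $i$;
- $\epsilon_i\le\epsilon_{i-1}/(4+2\Gamma)$ for $i\ge2$;
- $E_i(\epsilon_{i-1}/2,0)\subset E_i(\epsilon_{i-1}/2,\epsilon_i)$ is a homotopy equivalence.

The last condition can be met by (T2). For $i=1$, the first argument of $E_i$ plays no role.

Suppose that $|\tilde f_k-f_k-\epsilon_k|\le\epsilon_K/8$ on the ball of radius $2R_0$, for every $k$. For $R\in(R_0,2R_0)$, put
$$\tilde S_i=\{\|x\|\le R:\ \tilde f_i\ge\tilde f_j\text{ for all }j\}.$$
The difference $\tilde f_i-\tilde f_j$ is within $\epsilon_K/4$ of $f_i-f_j+\epsilon_i-\epsilon_j$. It follows that
$$C_i\subset\tilde S_i\subset E_i(\epsilon_{i-1}/2,\epsilon_i).$$
Since $C_i\subset E_i(\epsilon_{i-1}/2,0)\subset D_i$, the map $H_*(C_i)\to H_*(E_i(\epsilon_{i-1}/2,0))$ has rank at least $B(D_i)$. By the homotopy equivalence, so does the map into $H_*(E_i(\epsilon_{i-1}/2,\epsilon_i))$. That map factors through $H_*(\tilde S_i)$, so $B(D_i)\le B(\tilde S_i)$.

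We now construct such functions $\tilde f_k$. The activation is $C^{d+2}$ outside a finite set $Z$. Let $\chi$ be a compactly supported, piecewise polynomial $C^{d+2}$ function equal to $1$ near $0$. Put
$$\phi_\eta(t)=\phi(t)+\sum_{z\in Z}\chi\big((t-z)/\eta\big)\big(\phi(z)-\phi(t)\big).$$
This family is definable, is $C^{d+2}$ for small $\eta$, and converges uniformly to $\phi$ as $\eta\to0$. Define $\tilde G,\tilde\Psi$ by using $\phi_\eta$ in place of $\phi$, with $\eta$ so small that the scores change by at most $\epsilon_K/16$ on the ball.

By Sard's theorem, almost every choice of shifts makes all three families regular. Take such a choice with $|\delta_k-\epsilon_k|\le\epsilon_K/16$. For almost every $R$, the constraints of $\tilde S_i$ then satisfy the hypothesis of (M).

The active constraints at a point of $\tilde S_i$ are given by a winning set $J\ni i$, possibly together with the sphere. Regularity of $(\tilde F_k)$ forces $|J|\le r+1$. Each system (2) therefore involves at most $r+1$ output units, and belongs to one of finitely many definable families that do not depend on $K$. Its solutions are isolated, so (T1) bounds their number by a constant $Q/2$. ∎

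By (1), every winning set of $(\tilde f_k)$ is a winning set of $(\tilde F_k)$ on $\mathbb R^r$, and also of $(\tilde\ell_k)$ on $\mathbb R^n$. We count in both spaces. The count in $\mathbb R^n$ uses Seidel's (1995) argument for the upper bound theorem.

**Lemma 2.** *Let $P\subset\mathbb R^n$ be defined by at most $K$ affine inequalities, with linearly independent active gradients at each point of $P$. Then at most $2^{n+1}\binom K{\le\lfloor n/2\rfloor}$ sets of constraints are simultaneously active somewhere on $P$.*

*Proof.* After dividing out its lineality space, $P$ is a simple pointed polyhedron of dimension $n'\le n$. Each set in question is contained in the set of $n'$ constraints active at some vertex. Fix a linear function that is nonconstant on every edge. At each vertex, at least half of the edges go up or at least half go down. These edges span a face cut out by at most $\lfloor n/2\rfloor$ constraints, and the vertex is the unique lowest or highest point of that face. So there are at most $2\binom K{\le\lfloor n/2\rfloor}$ vertices. ∎

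The count in $\mathbb R^r$ is Sharir's (1994) envelope bound. That bound is stated for algebraic functions, so Appendix A proves the form we need.

**Lemma 3.** *Let $F_1,\dots,F_K$ be regular $C^3$ functions on $\mathbb R^r$, taken from a fixed definable family. Then they have $O_\varepsilon(K^{r+\varepsilon})$ winning sets.*

*Proof of Theorem 1, parts 1 and 2.* By Lemma 1, $\sum_iB(D_i)$ is at most $Q(r+1)$ times the number of winning sets. Lemma 3 now gives the bound $O_\varepsilon(K^{r+\varepsilon})$.

For the other bound, we show that every winning set $J$ of $(\tilde\ell_k)$ is witnessed on the single polyhedron $P=\{\tilde\ell_1\ge\tilde\ell_k\text{ for all }k\}$, provided $\Gamma$ is large. Precisely, we claim that the constraints indexed by $J\setminus\{1\}$ are simultaneously active somewhere on $P$. This is clear if $1\in J$.

If $1\notin J$, let $J$ win at $y$, and put
$$P_J=\{\tilde\ell_j\ge\tilde\ell_k\text{ for all }j\in J,\ k\ge2\}.$$
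A nonempty polyhedron $\{My\le c\}$ contains a point of norm at most $C_M\|c\|$ (Hoffman 1952). Hence $P_J$ contains a point $y'$ of norm $O(\max_{k\ge2}\delta_k)$, with a constant depending only on $\ell_1,\dots,\ell_K$. For large $\Gamma$, the function $\tilde\ell_1$ is strictly the largest at $y'$. At $y$ it is smaller than the common value of $J$. The segment from $y$ to $y'$ lies in $P_J$, so it contains a point where all of $J\cup\{1\}$ attain the maximum. This proves the claim, and Lemma 2 gives $O(K^{\lfloor n/2\rfloor})$ winning sets.

Finally, suppose $\phi$ has $p$ linear pieces. Then all scores are affine on each of at most $p^h$ closed convex polyhedra that cover $\mathbb R^d$. The set $E_i(2\epsilon_1,0)$ in the proof of Lemma 1 is thus a union of at most $p^h$ compact convex sets. By the nerve theorem, its Betti numbers are bounded independently of $K$. It lies between $C_i$ and $D_i$, so $B(D_i)=O(1)$. ∎

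Part 1 used only the factorization (1), definability and smoothing. It therefore also holds for convolutional networks with average or max pooling, with $n_l$ the number of outputs of layer $l$. For max pooling, one smooths $|t|$ in $\max(s,t)=(s+t+|s-t|)/2$.

### 3.2 Lower Bound

We use the classical grid construction for envelopes. The point is to realize it with no more units than the upper bound permits, and without biases.

*Proof of Theorem 1, part 3.* Carry each of $x_1,\dots,x_\kappa$ through the first $L-2$ layers on its own chain of single units. This produces $u_j=\theta(x_j)$ with $\theta$ nonconstant. Indeed, if $b=0$ we iterate the nonconstant analytic map $t\mapsto\phi(At)$. If $b=1$, we choose each bias so as to reach an interval where $\phi$ is strictly monotone. Unused units get zero weights.

*Peaks.* We claim that two last-layer units $\alpha(u)\in\mathbb R^2$ suffice for the following. There are a compact interval $I$ of positive length in the range of $\theta$, constants $\nu\ne0$ and $c>0$, and for each $\tau\in I$ an output unit $g_\tau$ reading $\alpha$, with weights of norm at most $A/2$, such that
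$$g_\tau(\tau)=\nu,\qquad g_\tau(u)\le\nu-c(u-\tau)^2\quad(u\in I).\tag{3}$$

For $b=0$, take $\alpha(u)=(\phi(Au),\phi(Au/2))$. If the two components of $\alpha'$ were proportional, comparing Taylor coefficients would make $\phi'$ a monomial. So the components of $\alpha'$ are linearly independent, and hence so are those of $\alpha$. By analyticity, the Wronskians $\det(\alpha,\alpha')$ and $\det(\alpha',\alpha'')$ have only isolated zeros. Choose $I$ avoiding these zeros, and define $w_\tau$ by
$$\langle w_\tau,\alpha(\tau)\rangle=1,\qquad \langle w_\tau,\alpha'(\tau)\rangle=0 .$$
Then $\langle w_\tau,\alpha''(\tau)\rangle\ne0$. After shrinking $I$, the quantity $\langle w_\tau,\alpha''(u)\rangle$ has one strict sign on $I\times I$. Put $g_\tau=\nu\langle w_\tau,\alpha\rangle$, with $\nu$ small and of the opposite sign. Taylor's formula gives (3).

For $b=1$, there is a point $t_0$ near which $\phi$ is $C^2$ and $\phi'\phi''\ne0$. Let $u_0$ be interior to the range of $\theta$, and take
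$$\alpha(u)=\big(\phi(t_0+A(u-u_0)),\ \phi(t_0+A(u-u_0)/2)\big).$$
Then $\det(\alpha',\alpha'')\ne0$ near $u_0$. Let $w_\tau$ be normal to $\alpha'(\tau)$, of a fixed small length, and oriented so that $\langle w_\tau,\alpha''\rangle<0$ near $u_0$. Choosing the output bias so that $g_\tau(\tau)=1$ gives (3) on a short interval.

*The grid.* Suppose first that $n_{L-1}\ge2\kappa$, so that each $u_j$ has its own pair of units. Let $m=\lfloor(K-\kappa)/(\kappa+1)\rfloor$, which satisfies $K/4\kappa\le m\le K/\kappa$. Divide $I$ into $m$ equal parts, with endpoints $\tau_0,\dots,\tau_m$ and midpoints $\mu_1,\dots,\mu_m$. Put $\delta=c|I|^2/(8m^2)$. By decreasing $c$ once, we may assume $\delta\le|\nu|/2$ for all $m$. Use two kinds of classes:

- *wall classes*, with scores $g_{\tau_k}(u_j)$ for $0\le k\le m$ and $1\le j\le\kappa$;
- *cell classes*, with scores $(1-\delta/\nu)\,g_{\mu_k}(u_\kappa)$ for $1\le k\le m$.

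Any remaining classes copy a wall class.

The grid divides $I^\kappa$ into $m^\kappa$ boxes. At the centre of a box, one cell class scores $\nu-\delta$ and every other class scores at most $\nu-2\delta$. On the boundary of a box, some wall class scores $\nu$ and every cell class scores at most $\nu-\delta$. So no path in the region of a cell class can cross the preimage of a box boundary. Choosing one preimage of each centre, we obtain $m^\kappa$ distinct components in total. This holds both for the regions $D_i$ and for the closed regions $S_i$.

*The odd case.* It remains to treat $b=1$ and $n_{L-1}=2\kappa-1$. Keep the walls for $j<\kappa$. Let the last unit output a nonconstant function $v$ of $x_\kappa$, and pick $v_0<\dots<v_{m+1}$ in its range. Use the cell scores
$$\nu-\delta+\eta(2v_kv-v_k^2),\qquad 0\le k\le m+1,$$
and let any remaining classes copy the one with $k=0$. A cell class with $1\le k\le m$ can win only where $v\in[v_0,v_{m+1}]$. For small $\eta>0$, its score there is within $\delta/2$ of $\nu-\delta$. It therefore loses on every wall, and it wins at each box centre of $I^{\kappa-1}$ when $v=v_k$. Again there are $m^\kappa$ components. ∎

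### 3.3 Discussions

We can now optimize over the allocation of units to layers.

**Corollary 1.** *For curved $\phi$,*
$$\lim_{K\to\infty}\frac{\ln N_{h,L}(K)}{\ln K}=\min\Big(d,\Big\lfloor\frac{h+b}{L}\Big\rfloor\Big).$$

*Proof.* Every architecture has $\kappa\le d$ and $h+b\ge(L-2)\kappa+2\kappa$. Conversely, let $k$ be the right-hand side. If $k\ge1$, give $k$ units to each of the first $L-2$ hidden layers and the rest to the last. Then $\kappa=k$. ∎

For example, bias-free sigmoid networks with $d=6$ and $h=12$ have exponents $6,4,3,2,2,1$ at depths $2,3,4,5,6,7$. For large $K$, one hidden layer then produces decision regions that no deeper network of the same size can match, even up to homotopy. This is consistent with the known advantages of depth, which fix $K$ and $d$ and let $h$ grow.

The same reversal occurs for the closed regions used by Sun et al.

**Theorem 2.** *Let $\phi$ be the sigmoid, or let $b=1$ and $\phi$ be curved. Then $\bar N(K)=\Theta(K^{1+\bar\kappa})$, where $\bar\kappa=\min(r,\lfloor(n-1)/2\rfloor)$.*

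*Proof.* The feature $\Psi_n$ is positive. Dividing all scores by it leaves the regions unchanged, and makes the scores affine functions of $n-1$ features. The proof of Lemma 1 applies verbatim to these scores. List class $i$ first, so that $S_i$ is its decision region. The number of winning sets containing this class is $O(K^r)$, because each has at most $r+1$ elements. It is also $O(K^{\lfloor(n-1)/2\rfloor})$ by Lemma 2. Summing over $i$ gives the upper bound.

For the lower bound, spend at most half of the classes on walls in $\bar\kappa$ coordinates, with $m=\Theta(K)$. Give all other classes the constant score $\nu-\delta$. The constant comes from the bias or from a spare sigmoid unit with zero weights, and rescaling all scores restores the weight constraint. Each of these identical classes has a closed region with at least $m^{\bar\kappa}$ components. ∎

For bias-free sigmoid networks, the best order at depth $L$ is thus $K^{1+\min(d,\lfloor(h-1)/L\rfloor)}$. The order $K^{d+1}$ in the earlier bound is attained exactly when $h>Ld$. By Theorem 1, it is never attained when each point receives one label.

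The lower bounds so far used special hidden weights. At least half of the exponent remains when the hidden weights are random and only the output layer is chosen.

**Theorem 3.** *Let $b=1$, let $\phi$ be analytic and not affine, and let $n_{L-1}>r$. For almost every choice of hidden weights and biases, and for every $K$, some output layer gives $\sum_iB(D_i)\ge c_rK^{\lceil r/2\rceil}$, where $c_r>0$ depends only on $r$.*

*Proof.* Consider three conditions:

- $DG(0)$ has rank $r$;
- $\Psi_1,\dots,\Psi_r$ are local coordinates at $G(0)$;
- in these coordinates, $\Psi_{r+1}$ has a nonsingular Hessian at $G(0)$.

After clearing denominators, they say that an analytic function of the parameters is nonzero. So they hold almost everywhere if they hold for one parameter value, which need not respect $A$.

Take $t_0$ with $\phi'(t_0)\phi''(t_0)\ne0$. Carry $x_1,\dots,x_r$ along separate chains whose pre-activations equal $t_0$ at $x=0$. Let $u_j$ be the output of the $j$-th chain minus its value at $0$. Put $\Psi_j=\phi(t_0+u_j)$ for $j\le r$, and $\Psi_{r+1}=\phi(t_0-\sum_ju_j)$. The Hessian is $\phi''(t_0)\phi'(t_0)^{-2}(\mathrm{Id}+\mathbf 1\mathbf 1^\top)$, which is nonsingular.

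Now assume the three conditions, and put $k=\lceil r/2\rceil-1$. The Hessian or its negative is positive definite on some $k$-dimensional subspace. Hence there are affine functions $s,t,v,g$ of the features with two properties. First, $(s,t,v)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{r-2k}$ is a chart centred at $G(0)$ and contained in the image of $G$. Second, up to third-order terms, $g$ is a quadratic form equal to $\|s\|^2$ on $t=v=0$.

Replace $(s,t,v,g)$ by $(s/\epsilon,t/\epsilon^2,v/\epsilon^2,g/\epsilon^2)$. As $\epsilon\to0$, the chart covers any given bounded set, and $g\to\|s\|^2$ uniformly on that set.

Let $\delta=1/(8k+8)$. Use wall classes with scores
$$(2a+1)s_j-a(a+1)-t_j-\delta\quad(a=0,\dots,m),\qquad \textstyle\sum_jt_j-g-\delta,\qquad \pm v_j-1 .$$
Use $m$ cell classes with scores $\eta(2\mu_iv_1-\mu_i^2)$, for distinct $\mu_i\in(0,1/2)$. For $p\in\{1,\dots,m\}^k$, put
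$$U_p=\{|s_j-p_j|<\tfrac12,\ \ |t_j-s_j^2|<1,\ \ |v_j|<2\ \text{ for all }j\}.$$

Suppose for the moment that $g=\|s\|^2$. At the point with $s=p$, $t_j=p_j^2$ and $v=(\mu_i,0,\dots,0)$, all wall scores are at most $-\delta$, and cell class $i$ wins.

Next, suppose all wall scores are below $\delta$ at a point of the closure of $U_p$. Put $e_j=t_j-s_j^2$ and $a_j=\lfloor s_j\rfloor$. Then
$$e_j>(s_j-a_j)(a_j+1-s_j)-2\delta\ge-2\delta,\qquad \textstyle\sum_je_j<2\delta .$$
These give $e_j<2k\delta$ and $(s_j-a_j)(a_j+1-s_j)<1/4$. Also $|v_j|<2$, so the point lies in $U_p$. Thus some wall score is at least $\delta$ at every point of $\partial U_p$.

For small $\epsilon$ and $\eta$, each cell class therefore wins somewhere in every $U_p$ and loses on $\partial U_p$. This gives $m^{k+1}$ components with $O(rm)$ classes. Let the remaining classes copy a wall class, and rescale all scores to meet the weight constraint. ∎

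In particular, a random hidden layer with $h>d$ units has a larger exponent than every network of the same size with depth $L>2(h+1)/d$.

## 4 Large Margin Decision Regions

Section 3 does not say how large $K$ must be. For sigmoid networks, the Pfaffian estimate of the constant $Q$ is $2^{O(h^2)}$, which would require exponentially many classes. We avoid this cost by counting only the features that survive a margin, using persistent Betti numbers (Edelsbrunner, Letscher, and Zomorodian 2002). In this section $b=0$, and $\phi$ is the sigmoid or tanh.

**Definition 2.** For $0<\gamma\le1$, let
$$N^\gamma(K)=\sup\sum_{i=1}^K\operatorname{rank}\big(H_*(\{\rho_i\ge\gamma\})\to H_*(S_i)\big).$$
Let $N^\gamma_{h,L}(K)$ be its maximum over architectures with depth $L$ and $h$ hidden units.

This quantity does not depend on how ties are broken. Each map factors through $H_*(D_i)$, so $N^\gamma\le N$. The upper bound below uses polynomial approximation, an idea that goes back to Yomdin (1985).

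**Theorem 4.** *Put $\Lambda=L\ln(A+3)+\ln(1/\gamma)$. There is an absolute constant $C$ such that*
$$N^\gamma(K)\le K\,\Lambda^{Ch}\binom K{\le\kappa}.$$
*There is also $c=c(A,L)>0$ such that $N^\gamma(K)\ge(K/4\kappa)^\kappa$ whenever $K\ge4\kappa\ge4$ and $\gamma\le c(\kappa/K)^2$.*

*Proof.* In the grid of Section 3.2, the chosen preimages of the centres have margin at least $\delta\ge c(\kappa/K)^2$. They lie in distinct components of the closed regions. This gives the lower bound.

For the upper bound, we may assume $d\le n_1$. Indeed, the scores depend on $x$ only through $W_1x$, and we will not use the constraint on $W_1$.

*Approximation.* Put $\eta=\gamma/(24(A+1)^L)$ and $T=\ln(1/\eta)=O(\Lambda)$. Define
$$p_\pm(t)=\sqrt{(t\pm T)^2+\eta^2},\qquad \zeta=(p_+-p_-)/2 .$$
Then $|\zeta|\le T$, and $\zeta(t)$ is within $\eta$ of the truncation of $t$ to $[-T,T]$. Truncation changes $\phi$ by at most $\eta$.

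The function $\phi$ is holomorphic and bounded on the strip $|\operatorname{Im}t|\le1$. Bernstein's theorem (Trefethen 2013, Theorem 8.2) therefore gives polynomials of degree $D$ that approximate it on $[-T,T]$ with error $O(T(1+1/T)^{-D})$. Take such a polynomial $P$ with error at most $\eta$ and $D=O(\Lambda^2)$. Then $\tilde\phi=P\circ\zeta$ is within $3\eta$ of $\phi$ on all of $\mathbb R$.

Since $\phi$ is $1$-Lipschitz, replacing it by $\tilde\phi$ changes each score by at most $3\eta(A+1)^L=\gamma/8$. Call the new scores $\tilde f_k$.

*Counting active sets.* Fix $i$. For thresholds $\delta_j\in(\gamma/4,3\gamma/4)$, the set
$$\tilde S=\{\|x\|\le R:\ \tilde f_i-\tilde f_j\ge\delta_j\text{ for all }j\ne i\}$$
lies between $\{\rho_i\ge\gamma,\ \|x\|\le R\}$ and $S_i$. For large $R$, the $i$-th rank in Definition 2 is therefore at most $B(\tilde S)$.

Choose the thresholds and $R$ by Sard's theorem, so that the active gradients are independent in each of $\mathbb R^d$, $\mathbb R^r$ and $\mathbb R^n$. Then at most $r$ score constraints are active at any point, and Lemma 2 applies. Counting the sphere, (M) involves at most $2^{n+2}\binom K{\le\kappa}$ systems.

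*Counting solutions.* In each system (2), introduce six variables for every hidden unit: its pre-activation $z$, the roots $p_\pm$, its output $y$, its derivative $y'$, and its back-propagated signal. They satisfy
$$p_\pm^2=(z\pm T)^2+\eta^2,\qquad y=P(\zeta),\qquad 2p_+p_-\,y'=P'(\zeta)\big((z+T)p_--(z-T)p_+\big).$$
The forward recursion and the constraints have degree at most two in these variables. So does the back-propagation recursion that computes $\sum_j\lambda_j\nabla g_j$.

Together these equations define a real algebraic set of degree at most $D+2$, in at most $6h+2d\le8h$ variables. The roots $p_\pm$ never vanish on it. So the part where they are all positive is a union of components, and this part is homeomorphic to the solution set of (2).

A real algebraic set in $\mathbb R^m$ defined in degree at most $q$ has at most $q(2q-1)^{m-1}$ components (Milnor 1964). Hence each system has at most $(2D+4)^{8h}=\Lambda^{O(h)}$ solutions. Summing over the systems and over $i$ completes the proof. ∎

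The two bounds of Theorem 4 agree to leading order.

**Corollary 2.** *Fix $A$, $L$ and a sufficiently small $c_0>0$. If $h\ge L$, $d\ge h/L$, $K\ge16h$ and $\gamma=c_0(h/K)^2$, then*
$$\ln N^\gamma_{h,L}(K)=\frac hL\ln\frac Kh+O\Big(h\ln\ln\frac Kh+\ln\frac Kh\Big).$$
*The implied constant depends only on $A$, $L$ and $c_0$.*

*Proof.* Put $\lambda=K/h$. The architecture of Corollary 1 has $\kappa=\lfloor h/L\rfloor\ge h/2L$, and gives the lower bound $(\lambda/2)^{h/L-1}$. Every architecture has $\kappa\le h/L$, so $\binom K{\le\kappa}\le(eL\lambda)^{h/L}$. Finally, $\Lambda=O(\ln\lambda)$ and $\ln K\le h+\ln\lambda$. ∎

Now fix two depths $L<L'$, and suppose $d\ge h/L$. Once $h$ and $K/h$ exceed a constant depending only on $A,L,L'$, Corollary 2 gives, at a common margin,
$$N^\gamma_{h,L}(K)\ \ge\ (K/h)^{\frac h2\left(\frac1L-\frac1{L'}\right)}\,N^\gamma_{h,L'}(K).$$
The shallower network is then ahead by a factor exponential in $h$, with a number of classes linear in $h$. The constant in this comparison is large, and we have not optimized it.

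## 5 Conclusion and Future Work

We have determined the exponent with which the Betti complexity of a network grows in the number of classes. It is set by the narrowest layer and by half the width of the last hidden layer. Under a budget of hidden units, additional depth can only lower it.

Three questions remain. When $r<\lfloor n/2\rfloor$, our bounds leave a factor $K^{o(1)}$ undetermined, and they do not rank depths that share an exponent. For almost all hidden weights, in the setting of Theorem 3, we know only that the exponent lies between $\lceil r/2\rceil$ and $\kappa$. Finally, we do not know whether $O(h)$ classes suffice for the reversal without a margin.

## Appendix A: Proof of Lemma 3 in Section 3.1

We follow the charging scheme of Halperin and Sharir (1994) and Sharir (1994), with the sampling argument of Clarkson and Shor (1989).

For $J\subset\{1,\dots,K\}$, let $Z_J$ be the set where the $F_j$, $j\in J$, agree, and let $F_J$ be their common value. By regularity, $Z_J$ is empty if $|J|>r+1$, discrete if $|J|=r+1$, and a smooth curve if $|J|=r$. A *vertex* is a pair $(J,v)$ with $|J|=r+1$ and $v\in Z_J$. We regard it as lying on the $r+1$ curves $Z_{J\setminus\{j\}}$.

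Choose a generic linear function $\xi$, so that on every curve its critical points are isolated and are not vertices. By (T1), there is a constant $s$, depending only on the definable family, with two properties. Each $J$ has at most $s$ vertices. Deleting the critical points cuts each curve into at most $s$ open arcs, on each of which $\xi$ is strictly monotone.

The *rank* of $(J,v)$ is the number of $v'\in Z_J$ with $\xi(v')\ge\xi(v)$, so it lies between $1$ and $s$. For an index set $T\supset J$, the *level* of $(J,v)$ is the number of $k\in T$ with $F_k(v)>F_J(v)$. Let $V_q^k(T)$ count the vertices with $J\subset T$, rank at most $q$ and level at most $k$. There are only $O(K^r)$ sets of size at most $r$, so it suffices to bound $V_s^0(\{1,\dots,K\})$.

*Charging.* Fix $T$ and an integer $k\ge2$. Let $(J,v)$ have level $0$ and rank at most $q$. By regularity, $t\mapsto(\langle\nabla F_j(v),t\rangle)_{j\in J}$ is an isomorphism from $\mathbb R^r$ onto $\mathbb R^J/\mathbb R\mathbf 1$. Let $t_j$ be the preimage of the $j$-th unit vector. It is tangent to $Z_{J\setminus\{j\}}$, and $\sum_jt_j=0$. No $\xi(t_j)$ vanishes, so $\xi(t_j)>0$ for some $j$.

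Put $I=J\setminus\{j\}$. Walk from $v$ along its arc of $Z_I$, in the direction of increasing $\xi$, for as long as $F_j>F_I$. The open subarc traversed contains no vertex of level $0$. Hence different walks on the same arc are disjoint and have different endpoints. Just after $v$, exactly one function of $T$ lies above $F_I$. This number changes by at most one at each vertex with indices in $T$, and nowhere else. There are three cases:

1. The walk reaches the end of its arc. This happens at most once per arc.
2. The walk passes at least $k$ such vertices. The first $k$ of them have level at most $k$.
3. The walk passes fewer than $k$ such vertices and stops at a vertex $(J,v')$. That vertex has level at most $k$ and rank at most $q-1$.

Each vertex lies on $r+1$ curves, so
$$V_q^0(T)\le s\binom{|T|}r+(r+1)\Big(\frac1kV_s^k(T)+V_{q-1}^k(T)\Big).\tag{4}$$

*Sampling.* For $0<t\le1$, let $T_t$ contain each index independently with probability $t$, and put
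$$u_q(t)=\mathbb E\,V_q^0(T_t)/(tK)^r .$$
Keep each element of $T_t$ with probability $1/k$. A vertex of level at most $k$ then survives with level $0$ with probability at least $k^{-r-1}(1-1/k)^k\ge k^{-r-1}/4$. Hence
$$\mathbb E\,V_q^k(T_t)\le4k^{r+1}\,\mathbb E\,V_q^0(T_{t/k}).$$
With $c=4(r+1)$, inequality (4) becomes
$$u_q(t)\le s+c\,u_s(t/k)+ck\,u_{q-1}(t/k),\qquad u_0=0.\tag{5}$$

*Solving the recurrence.* Fix $0<\varepsilon\le1$. Counting all vertices gives $u_s(t)\le stK$, so $M=\sup_tu_s(t)/(tK)^\varepsilon$ is finite. We claim that for each $q$ and each $\beta>0$ there is $C_{q,\beta}$, depending also on $r,s,\varepsilon$ but not on $K$, such that
$$u_q(t)\le C_{q,\beta}+\beta M(tK)^\varepsilon\quad\text{for all }t.$$
This is clear for $q=0$. For the induction step, choose $k$ with $ck^{-\varepsilon}\le\beta/2$. Then insert into (5) the claim for $q-1$, with $\beta/(2ck)$ in place of $\beta$.

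Take $q=s$ and $\beta=1/2$. The ratio $u_s(t)/(tK)^\varepsilon$ is at most $s$ when $tK\le1$, and at most $C_{s,1/2}+M/2$ otherwise. Therefore $M\le\max(s,2C_{s,1/2})$. Setting $t=1$ gives $V_s^0(\{1,\dots,K\})\le MK^{r+\varepsilon}$. ∎
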